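# Limits on the efficiency of exchangeable particle Gibbs without backward sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exchangeable particle Gibbs (xPG) samples the latent path of a reaction network by simulating proposals that are correlated with the current path. We ask how much a better coupling or a better resampling rule can gain, when proposals follow the prior dynamics and the new path is found by tracing ancestors. We measure the squared jump in the scale set by the observation noise, sum it over all $L$ observation times and all components, and average over data from the model. With $n$ particles and multinomial resampling, this total is at most $n\log n$ for every coupling. If the particles are independent given a common core, as in xPG, it is at most $Cn\log^{37}(nL)$ for every unbiased rule that resamples to equal weights at adaptively chosen times. Neither bound assumes mixing or bounded weights, and neither depends on the dimension. Changing both ingredients can do much better. For $d$ independent, strongly mixing, finite-state regions, either change alone leaves the cost of an effective sample at $dL$ simulated paths, up to logarithms. We construct a four-particle sampler with cost $O(d)$, which is the optimal order in this family.

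## 1 Introduction

Bayesian inference for a partially observed reaction network usually requires samples of its latent path. Particle Gibbs (Andrieu et al., 2010) provides them using forward simulation alone. It struggles when the state has many components, because independent proposals rarely fit the data. It also struggles on long series, because the new path merges with the old one when traced backwards.

Yang et al. (2026), building on Tjelmeland (2004) and Malory (2021), address this by correlating the Poisson counts of the proposals with those of the reference path. Their tuning analysis takes the number of particles proportional to the number of observations, $L$. Backward sampling needs transition probabilities that are often unavailable, so the natural things to improve are the coupling and the resampling rule. The second looks especially promising. Correlated particles have nearly equal weights, and low-variance or adaptive rules barely disturb such particles (Karppinen et al., 2022).

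Existing theory does not say whether this can succeed. Under mixing conditions, $O(L)$ particles suffice for particle Gibbs (Lindsten et al., 2015; Andrieu et al., 2018). Finke and Thiery (2023) obtain complexity $O(dL)$ for random-walk proposals in $d$-dimensional models that factorise over time. Coalescence has been bounded for multinomial resampling with bounded weights (Jacob et al., 2015), and described for standard rules under strong mixing as the number of particles grows (Koskela et al., 2024). Those results are not uniform over couplings. Pozza and Zanella (2024) limit the gain from multiple proposals in a single selection step. Golowich et al. (2026) show that myopic particle filters need order $\log L/\log\log L$ particles in the worst case.

We bound the movement of the whole path in every hidden Markov model. Theorem 1 covers arbitrary couplings with multinomial resampling. Theorem 2, the main result, covers common-core couplings with any unbiased equal-weight rule, used adaptively. In both cases each particle contributes at most a polylogarithmic amount of squared jump, to be shared among all times and components. For independent, strongly mixing, finite-state regions, Theorem 3 gives the best achievable cost per effective sample:

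| | multinomial resampling | any rule allowed in Theorem 2 |
|---|---|---|
| **common-core coupling** | $dL$ | $dL$ |
| **any coupling** | $dL$ | $d$ |

The entries $dL$ hold up to powers of $\log L$.

Section 2 defines the samplers and Section 3 states the bounds. Section 4 gives the examples, and Section 5 discusses the scope. Proofs are in the appendices.

### 1.1 Notation

There are $n=M+1\ge2$ particles, including the reference, and $L\ge2$ observations, indexed by $t$. The current and new paths are $X$ and $X'$. The letters $c$ and $C$ denote positive constants. They are absolute except in Theorem 3, where they depend on the model for one region.

## 2 Background

### 2.1 Hidden Markov model

The path $X_{1:L}$ is a Markov chain on a countable space, started from a constant $X_0$. For the tau-leap, $X_t$ records all states and reaction counts in the $t$-th observation interval, and $X_1$ includes the initial condition. Given the path, the $Y_t$ are independent with densities $g_t(\cdot\mid X_t)$.

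Unless the data are explicitly fixed, $(X,Y)$ is drawn from the model. Thus $X$ is a stationary input to the sampler for the data $Y$.

### 2.2 A family of samplers

A *core* is a random variable $\Xi$, independent of $Y$ given $X$, such that $X$ is Markov given $\Xi$. Write $p_t$ for the transition kernels given $\Xi$. The core may be trivial.

Given normalised weights $w$, a *resampling rule* specifies a law $\mathsf r$ for parents $a^{1:n}$ and new normalised weights $v^{1:n}$. It must be unbiased:
$$\mathbb E_{\mathsf r}\sum_k v^k1\{a^k=i\}=w^i.$$

**Algorithm 1.** Draw $\Xi$ given $X$. Set $\zeta_0^i=X_0$ and $v_0^i=1/n$, and draw the reference index $J_0$ uniformly. For $t=1,\dots,L$:

1. Draw $\xi_t^{1:n}$ from a coupling of the laws $p_t(\zeta_{t-1}^i,\cdot)$, conditioned on $\xi_t^{J_{t-1}}=X_t$.
2. Set $w_t^i=v_{t-1}^ig_t(Y_t\mid\xi_t^i)/\bar g_t$, where $\bar g_t=\sum_iv_{t-1}^ig_t(Y_t\mid\xi_t^i)$.
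3. If $t<L$, draw $(a,v_t,J_t)=(a,v,k)$ from $\mathsf r(da,dv)\,v^k1\{a^k=J_{t-1}\}/w_t^{J_{t-1}}$, and set $\zeta_t^i=\xi_t^{a^i}$.

Draw an index from $w_L$ and return its ancestral path $X'$.

The coupling and the rule may use the core, the particle positions, and all states, ancestors and observations so far. They may not use the indices $J_t$. Step 3 is the usual conditional resampling step (Chopin and Singh, 2015; Finke et al., 2026).

### 2.3 Common cores and standard rules

The coupling is *common-core* if, given $\Xi$, the particles propagate independently. The sampler is then ordinary particle Gibbs given $\Xi$, as in the auxiliary-variable view of Corenflos and Finke (2024).

The coupling of Yang et al. has this form. For each leap and reaction, the core contains a unit-rate Poisson process $\Pi$. A particle with Poisson mean $\mu$ receives $\Pi((1-\delta)\mu)$ events plus an independent $\mathrm{Pois}(\delta\mu)$ number. Their thinning and ladder steps sample the required values of $\Pi$ given the reference. Their initial states also share a core. Rate constants that enter only the dynamics can be included in $\Xi$, which covers the Gibbs update for those parameters.

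A rule is *standard* if at each time it either returns equal weights or leaves the particles and weights untouched. This includes multinomial, residual, stratified, systematic and killing resampling, with any sorting and any adaptive trigger. A time $t\le L-1$ at which $v_t$ is uniform is a *reset*. In particular, $0$ is a reset.

## 3 Limits on efficiency

### 3.1 Main ideas

Once the data are random, the particle weights have an exact interpretation. Let $\mathcal F_t$ contain $\Xi$, $Y_{1:t}$ and the particle system through step $t$, but not the reference indices. Let $\mathcal F_t^-$ be the same just before resampling. The following form of the extended-space construction of Andrieu et al. (2010) is proved in Appendix A.

**Lemma 1.** *With the reference indices hidden, the particles follow the unconditioned coupling, $Y_t$ has density $\bar g_t$, and resampling follows $\mathsf r$. Moreover,*
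$$\mathbb P(J_{t-1}=i\mid\mathcal F_t^-)=w_t^i,\qquad \mathbb P(J_t=i\mid\mathcal F_t)=v_t^i.$$
*Hence $X$ and $X'$, together with their index sequences, are i.i.d. given $\mathcal F_L^-$.*

The sampler therefore moves only to the extent that the data fail to identify the reference lineage.

Multinomial resampling reveals that lineage at a fixed rate, which gives Theorem 1. A general rule need not do so, and Theorem 2 uses the independent noise in the proposals instead. Whenever this noise affects the data, it perturbs the weights of competing families of particles, and unbiased resampling cannot undo the perturbation. The difficulty is that the effect may appear arbitrarily late and only along rare paths. We handle this by revealing the data in advance up to several horizons.

### 3.2 Efficiency metric

Let $\phi_t$ map states into a separable Hilbert space, with
$$\|\phi_t(x)-\phi_t(x')\|^2\le-\log\int\sqrt{g_t(y\mid x)g_t(y\mid x')}\,dy.\tag{1}$$

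If components $I_t$ are observed with $N(0,\sigma^2)$ errors, take $\phi_t=I_t/(\sqrt8\sigma)$. For any conditionally independent observations of $d$ components, take $\phi_t(x)=(\sqrt{g_{t,j}(\cdot\mid x)/2})_{j\le d}$. The left side of (1) is then a sum of $d$ squared Hellinger distances. This choice covers the binomial and truncated Gaussian observations of Yang et al.

Define the total expected squared jump by
$$\Delta_t=\|\phi_t(X_t)-\phi_t(X_t')\|^2,\qquad D=\sum_{t=1}^L\mathbb E\Delta_t.$$

Fix an orthonormal basis. Let $\mathcal V(y)$ be the sum of the posterior variances of all coordinates of all the $\phi_t(X_t)$. Let $\mathrm{Cost}(y)$ be $n$ times their largest integrated autocorrelation time (IACT). This is the number of simulated paths per effective sample. Up to normalisation, it is the reciprocal of the efficiency metric of Yang et al., applied to these coordinates.

### 3.3 The bounds

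Theorems 1 and 2 are proved in Appendices A and B. They hold for every model in Section 2.1 and every $\phi$ satisfying (1).

**Theorem 1.** *For every coupling and rule, $\mathbb E\Delta_t\le\log n$. With multinomial resampling at every step and any coupling,*
$$\mathbb E\Delta_t\le(1-1/n)^{L-t}\log n,\qquad D\le n\log n.$$

**Theorem 2.** *For every common-core coupling and every standard rule,*
$$D\le Cn\log^{37}(nL).$$

**Corollary 1.** *If $\mathcal V(Y)$ is positive and finite, then $\mathbb E[\mathcal V(Y)/\mathrm{Cost}(Y)]\le D/(2n)$. In particular, $\mathrm{Cost}(Y)\ge n\mathcal V(Y)/D$ with probability at least $1/2$.*

*Proof.* By Lemma 1, the kernel is reversible and positive semidefinite. Jensen's inequality for the spectral measure shows that a function with lag-one autocorrelation $\rho$ has IACT at least $(1+\rho)/(1-\rho)\ge1/(1-\rho)$. Its expected squared jump is therefore at least twice its variance divided by its IACT. Sum over coordinates, average over $Y$, and apply Markov's inequality. ∎

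## 4 Examples

### 4.1 Incidence counts

Consider $d$ immigration reactions, with one leap of mean $1$ per observation interval. Each observation says whether a given reaction fired in that interval, and is correct with probability $3/4$, independently. Use the Hellinger choice of $\phi$.

**Proposition 1.** *For every $d$ and all $L\ge C$, the sampler of Yang et al. with $\delta=1/d$ and $n=L$ has $D\ge cn$.*

The proof is in Appendix C. Thus xPG itself attains both bounds up to logarithms.

### 4.2 Paired islands

**Assumption 1.** There are $d$ independent copies of a finite-state chain, all of whose transition probabilities are at least $\gamma>0$. Each is observed independently through a density with $g(y\mid x)\ge\gamma g(y\mid x')$ for all $y,x,x'$. The laws $g(\cdot\mid x)$ are not all equal.

One example is an SIS jump process with external infection and imperfect tests. Here $X_t$ is just the state at observation $t$, and $\phi$ is again the Hellinger choice.

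The *paired sampler* has four particles $(k,i)$, with *island* $k\in\{1,2\}$ and *slot* $i\in\{1,2\}$. Both particles in slot $i$ have the same state $z^i$. Put $\ell=\lceil4/\gamma^2\rceil$. The core consists of a uniform region $j$ and a uniform residue $b$ modulo $\ell$. Times $1\le t<L$ congruent to $b$ are *pins*.

The two slots move independently in region $j$ and identically elsewhere. Let $\omega^i\propto g_t(Y_t\mid z^i)$ be the slot weights. Resample to equal weights as follows.

- Away from pins, draw $a^1,a^2$ independently from $\omega$. Give $(k,i)$ the parent $(k,a^i)$.
- At a pin with $z^1\ne z^2$, draw one $a$ from $\omega$. Give $(k,i)$ the parent $(k,a)$.
- At a pin with $z^1=z^2$, toss a separate fair coin $a_k\in\{1,2\}$ for each island. Give $(k,i)$ the parent $(k,a_k)$.

In every case $(k,i)$ has $2\omega^i$ offspring on average, so the rule is unbiased and standard. Neither island can die, and the coins let their histories differ. No transition probability is evaluated.

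Using meetings in place of densities follows Dau and Chopin (2023). Updating between pins follows the blocking of Singh et al. (2017). Here both are realised by ancestral tracing alone.

**Theorem 3.** *Suppose Assumption 1 holds.*

*(a) For each sampler in Algorithm 1, with probability at least $1/2$ over $Y$, the cost is at least $cd$. This improves to $cdL/\log L$ under multinomial resampling, and to $cdL/\log^{37}L$ under a common-core coupling and a standard rule.*

*(b) Some common-core sampler with multinomial resampling has cost at most $CdL$ for all data.*

*(c) The paired sampler has spectral gap at least $(\gamma^2/2)^\ell/(4d)$ for every $L$ and all data. Its cost is at most $Cd$.*

The proof is in Appendix C.

## 5 Discussion

Retuning $\delta$, choosing another common core, and resampling systematically or adaptively all leave the cost at least $\mathcal V$, up to logarithms. The same is true of any new coupling that keeps multinomial resampling. The paired sampler shows that designing the coupling and the rule together can gain a factor of $L$, again up to logarithms.

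The bounds are averages over data from the model, with the design fixed in advance. They do not cover backward sampling or proposals guided by the next observation. They say nothing about exact observations, for which $\mathcal V=0$. The exponent $37$ has not been optimised, so Theorem 2 describes scaling and is not a useful numerical bound. Extending Theorem 3(c) to interacting regions remains open.

## Appendix A: Justification for arbitrary couplings

### A.1 Proof of Lemma 1

Generate $\Xi$ first, and generate $X_t$ and $Y_t$ when the algorithm first needs them. Suppose that $J_{t-1}$ has law $v_{t-1}$ given $\mathcal F_{t-1}$.

The law of $X_t$ is the $J_{t-1}$-th marginal of the coupling. Hence $\xi_t^{1:n}$ follows the unconditioned coupling, independently of $J_{t-1}$. It follows that $Y_t$ has density $\bar g_t$, and Bayes' rule gives the weights $w_t$.

Averaging the law in step 3 over $J_{t-1}\sim w_t$ gives $\mathsf r(da,dv)v^k$. This completes the induction. ∎

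### A.2 Movement between resets

The next argument is the Bhattacharyya union bound from coding theory.

**Lemma 2.** *For every sampler, $\mathbb Ee^{\Delta_t}\le n$. Under the hypotheses of Theorem 2, for $s<t$,*
$$\mathbb E\big[e^{\Delta_{s+1}+\dots+\Delta_t};\ \text{no reset strictly between $s$ and $t$}\big]\le n.$$

*Proof.* Take $s=t-1$ for the first claim. Put $G^i=\prod_{u=s+1}^tg_u(Y_u\mid\xi_u^i)$ and $\bar G=\sum_iv_s^iG^i$. On the stated event, $w_t^i=v_s^iG^i/\bar G$.

Given $\mathcal F_s$, the joint law of the particle segments and observations on this event is at most $\bar G\,dy$ times a law for the segments that does not involve $y$.

The time-$t$ indices of $X$ and $X'$ each have law $w_t$ given $\mathcal F_t^-$. They therefore equal $(i,k)$ with probability at most
$$\sqrt{w_t^iw_t^k}=\sqrt{v_s^iv_s^kG^iG^k}\big/\bar G.$$
Integrating over $y$ and using (1) bounds the expectation by $\mathbb E\sum_{i,k}\sqrt{v_s^iv_s^k}\le n$. ∎

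### A.3 Proof of Theorem 1

Jensen's inequality gives $\mathbb E\Delta_t\le\log n$.

Write $\operatorname{Var}$ for the sum of coordinate variances. By Lemma 1, $\mathbb E\Delta_t=2\,\mathbb E\operatorname{Var}(\phi_t(X_t)\mid\mathcal F_L^-)$. Applying the first claim to the model truncated at $t$ gives $2\,\mathbb E\operatorname{Var}(\phi_t(X_t)\mid\mathcal F_t^-)\le\log n$.

For $t\le u<L$, passing from $\mathcal F_u^-$ to $\mathcal F_u$ replaces the conditional law by the empirical law of $n$ independent draws from it. This multiplies the expected variance by $1-1/n$. Passing from $\mathcal F_u$ to $\mathcal F_{u+1}^-$ cannot increase the expected variance. This proves the bound on $\mathbb E\Delta_t$, and summing over $t$ bounds $D$. ∎

## Appendix B: Justification for standard resampling rules

We condition on the core throughout, so that particles propagate independently. We follow the reference lineage as in a spine decomposition (Lyons et al., 1995), using the usual Feynman–Kac martingales (Del Moral, 2004).

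Let $\Lambda_{s,t}(x)=\prod_{u=s+1}^tg_u(Y_u\mid x_u)$. Let $h_{s,t}(x)$ be the density of $Y_{s+1:t}$ given $X_s=x$, evaluated at the data, with $h_{t,t}=1$.

Fix $0<\varepsilon\le1/4$ and set $\tau_0=0$. Let $\tau_{k+1}$ be the first reset $t>\tau_k$ at which
$$\Lambda_{\tau_k,t}(X)>\varepsilon^{-2}h_{\tau_k,t}(X_{\tau_k}),$$
or $\infty$ if there is none. These *block ends* divide the path into informative pieces. We show that few blocks follow the separation of $X$ and $X'$, and that each block carries little movement.

### B.1 Likelihood ratios

Fix a horizon $H\le L-1$ and write $h_t=h_{t,H}$. Define
$$R_t(x,x')=\frac{g_t(Y_t\mid x')h_t(x')}{h_{t-1}(x)},\qquad \kappa_t(x)=1-\sum_{x'}p_t(x,x')\sqrt{R_t(x,x')},$$
$$\kappa_t=\kappa_t(X_{t-1}),\qquad \alpha_t=\frac{v_t^{J_t}h_t(X_t)}{\sum_iv_t^ih_t(\zeta_t^i)}.$$
The ratio $R_t(x,\cdot)$ has mean one under $p_t(x,\cdot)$. Thus $\kappa_t\in[0,1]$ measures how much step $t$ matters to the data, and $\alpha_t$ is the reference's look-ahead weight. Particles with $h_{t-1}=0$ contribute nothing to the sums below.

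Let $\mathcal G_t=\mathcal F_t\vee\sigma(J_t)$. Fix $s<H$ and condition on $\mathcal G_s$, with $s$ a reset. Put $\mathcal B_t=\mathcal F_t\vee\sigma(J_s)$. A star on a filtration means that $Y_{1:H}$ is also known.

Let $B_t$ index the descendants of $J_s$ at the end of step $t$. Their weight is $m_t=\sum_{i\in B_t}v_t^i$, so $m_s=1/n$. Define
$$g_t^B=\frac{\sum_{i\in B_{t-1}}v_{t-1}^ig_t(Y_t\mid\xi_t^i)}{m_{t-1}},\qquad h_t^B=\frac{\sum_{i\in B_t}v_t^ih_t(\zeta_t^i)}{m_t},$$
$$O_t=\frac{\sum_{i\notin B_t}v_t^ih_t(\zeta_t^i)}{m_th_t^B},\qquad\rho_t=\frac{h_t^B}{h_t(X_t)}.$$

With $\Lambda_t=\Lambda_{s,t}(X)$, $Z_t=\prod_{u=s+1}^t\bar g_u$ and $Z_t^B=\prod_{u=s+1}^tg_u^B$, put
$$S_t=\frac{\Lambda_t}{Z_t},\quad U_t=\frac{\Lambda_t}{Z_t^B},\quad V_t=\frac{Z_t^Bh_t^B}{h_s(X_s)},\quad W_t=\frac{\Lambda_th_t(X_t)}{h_s(X_s)},\quad N_t=\frac{Z_tm_t}{Z_t^Bm_s}.$$
These five processes start at one, and
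$$\rho_t=U_tV_t/W_t,\qquad S_t\le nU_t/N_t,\qquad \alpha_t=\frac{v_t^{J_t}}{m_t\rho_t(1+O_t)}.\tag{2}$$

**Lemma 3.** *The following are nonnegative supermartingales:*

- *$1/S$ and $1/U$ for $\mathcal G$, and $1/W$ for $\mathcal G^*$;*
- *$1/N$ and $(1-m)/m$ for $\mathcal B$, the latter up to time $L-1$;*
- *$1/V$ and $O$ for $\mathcal B^*$.*

*Also $\mathbb E[\rho_t\mid\mathcal G_t]\le1$, $\mathbb E[\rho_t\mid\mathcal B_t^*]\le1$ and $\mathbb E[1+O_t\mid\mathcal B_t]\le1/m_t$.*

*Proof.* A probability density divided by the true density has mean at most one. We apply this repeatedly.

Given $\mathcal G_{t-1}$ and the propagated particles, $Y_t$ has density $g_t(\cdot\mid X_t)$. This handles $S$ and $U$. Given $\mathcal G_{t-1}^*$, the reference moves according to $p_tR_t$, and $W_t/W_{t-1}=R_t(X_{t-1},X_t)$. This handles $W$.

By Lemma 1, $m_t$ is the posterior probability of the true $J_s$. Hence $(1-m_t)/m_t$ is a constant multiple of a likelihood ratio against the truth. The ratio $N_t/N_{t-1}$ is the family's weight after resampling divided by its weight before. Given $J_s$, this is the density of the resampling outcome relative to $\mathsf r$.

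The observations $Y_{t+1:H}$ have density $h_t(X_t)$ given $\mathcal G_t$, and density $h_t^B$ given $\mathcal B_t$. This gives the first and third expectation bounds.

Let $\mathbb P_0$ be the law of the unconditioned particle filter from time $s$, with the data held fixed. By Lemma 1, given $\mathcal F_s$, the run up to $t$, the data and the event $J_t=i$ have joint density $Z_tv_t^ih_t(\zeta_t^i)$ relative to $\mathbb P_0\,dy$. Therefore
$$\pi_t^i:=\mathbb P(J_t=i\mid\mathcal B_t^*)=\frac{v_t^ih_t(\zeta_t^i)}{m_th_t^B},\qquad i\in B_t,\tag{3}$$
which gives the second expectation bound.

It also follows that, given $\mathcal B_s^*$, the run has density $Q_t/Q_s=N_tV_t$ relative to $\mathbb P_0$, where $Q_t=Z_tm_th_t^B$. Let $Q_t^c=Z_t\sum_{i\notin B_t}v_t^ih_t(\zeta_t^i)$. Under $\mathbb P_0$, set each of $Q,Q^c,N$ to zero once the relevant weight vanishes. Unbiasedness and the mean-one property of $R_t$ make them $\mathbb P_0$-supermartingales. Dividing $Q^c$ and $N$ by the density gives the claims for $O$ and $1/V$. ∎

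### B.2 A block perturbs the weights

**Lemma 4.** *If $\tau_k=s$, then*
$$\mathbb P\Big(\tau_{k+1}\le H,\ \sum_{t=s+1}^{\tau_{k+1}}\alpha_{t-1}\kappa_t<\frac{\varepsilon^{10}}{4n}\ \Big|\ \mathcal G_s\Big)\le C\varepsilon\log(n/\varepsilon).$$

*Proof.* Write $\tau=\tau_{k+1}$, and let $\nu$ be the first time in $[s,H]$ at which $W>1/\varepsilon$. We discard $O(\log(n/\varepsilon))$ events, each of probability $O(\varepsilon)$. Steps 1–4 use Lemma 3 with Markov's inequality or the maximal inequality for nonnegative supermartingales.

*Step 1: $\nu\le\tau$ whenever $\tau\le H$.* We have
$$W_\tau=\frac{\Lambda_\tau}{h_{s,\tau}(X_s)}\cdot\frac{h_\tau(X_\tau)}{h_s(X_s)/h_{s,\tau}(X_s)}.$$
The first factor exceeds $\varepsilon^{-2}$. The denominator of the second is a probability density for $Y_{\tau+1:H}$. The reciprocal of the second factor thus has mean at most one given $\mathcal G_\tau$. Discard the event that this factor is below $\varepsilon$.

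*Step 2: control of $\rho$.* We may assume that $U,V,W,N$ never fall below $\varepsilon$. The first time $U$ exceeds $\varepsilon^{-3}$ is a $\mathcal G$-stopping time. The first time $V$ does so is a $\mathcal B^*$-stopping time. We may therefore assume that $\rho\le1/\varepsilon$ at both times, if they occur.

By (2), $W>1/\varepsilon$ at either time, so neither precedes $\nu$. For $t<\nu$, (2) now gives
$$\rho_t\le\varepsilon^{-7},\qquad S_t\le n\varepsilon^{-4}.$$

*Step 3: control of the reference weight.* For each integer $j$ with $1\le2^j\le n\varepsilon^{-4}$, we may assume that $S$ stays at least $\varepsilon2^j$ after first reaching $2^j$. Then $S_t\ge\varepsilon S_u/2$ for $s\le u\le t<\nu$. Take $u$ to be the last reset at or before $t$. Since the rule is standard,
$$m_t\ge v_t^{J_t}=\frac{S_t}{nS_u}\ge\frac{\varepsilon}{2n}.$$

*Step 4: control of the odds.* For each $j$ with $1\le2^j\le4n/\varepsilon$, consider the first time that $m\ge2^{-j}$. This is a $\mathcal B$-stopping time at which $1+O$ has conditional mean at most $2^j$. We may assume that $1+O\le2^j/\varepsilon$ from then on.

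For $t<\nu$, choose $j$ with $2^{-j}\le m_t<2^{1-j}$. This gives $m_t(1+O_t)\le2/\varepsilon$. By (2),
$$\alpha_t\ge\varepsilon^9/(4n)\qquad(s\le t<\nu).$$

*Step 5: $\sum_{t=s+1}^\nu\kappa_t>\varepsilon$ whenever $\nu\le H$.* The sequence $\kappa_t$ is $\mathcal G^*$-predictable. Stop at $\nu$, at $H$, or just before its sum exceeds $\varepsilon$, whichever comes first. Call this time $\sigma$.

Up to $\sigma$, the process $W_t^{-1/2}/\prod_{u=s+1}^t(1-\kappa_u)$ is a martingale of mean one. Thus $\mathbb EW_\sigma^{-1/2}\ge1-\varepsilon$. Since $\mathbb EW_\sigma^{-1}\le1$, we obtain $\mathbb E(1-W_\sigma^{-1/2})^2\le2\varepsilon$. If $\sigma=\nu$ then $W_\sigma^{-1/2}<1/2$, so this event has probability at most $8\varepsilon$. Discard it.

Steps 1, 4 and 5 prove the lemma. ∎

### B.3 Perturbations force coalescence

**Lemma 5.** *Let $R_i\ge0$ be independent with mean one, and let $\pi$ be a probability vector. Then*
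$$\mathbb E\sqrt{\sum_i\pi_iR_i}\le1-\frac1{14}\sum_i\pi_i^2\big(1-\mathbb E\sqrt{R_i}\big).$$

*Proof.* Put $\psi(z)=e^{-z}-1+z$, which satisfies $\psi(z)\ge z^2/(2+z_+)$. For $0\le x\le1$,
$$\psi(x(R-1))\ge\frac{x^2(R-1)^2}{2(1+R)}\ge\frac{x^2}2(\sqrt R-1)^2.$$
The identity $2\Gamma(\tfrac12)\sqrt x=\int_0^\infty(1-e^{-ux})u^{-3/2}du$ and independence give
$$1-\mathbb E\sqrt{\sum_i\pi_iR_i}=\frac1{2\Gamma(\frac12)}\int_0^\infty e^{-u}\Big[\prod_i\big(1+\mathbb E\psi(u\pi_i(R_i-1))\big)-1\Big]u^{-3/2}du.$$
The bracket is nonnegative. For $u\le1$ it is at least $u^2\sum_i\pi_i^2(1-\mathbb E\sqrt{R_i})$. Finally, $\int_0^1e^{-u}\sqrt u\,du\ge4/15$ and $(4/15)/(2\Gamma(\frac12))>1/14$. ∎

Let $E(s,H)$ be the event that, at some reset $t\ge H$, a particle does not descend from $J_s$.

**Lemma 6.** *If $s$ is a reset, then*
$$\mathbb P\Big(E(s,H),\ \sum_{t=s+1}^H\alpha_{t-1}\kappa_t>\frac{28}{\varepsilon}\log(1+n/\varepsilon)\ \Big|\ \mathcal G_s\Big)\le3\varepsilon.$$

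*Proof.* Under $\mathbb P_0$, propagation and weighting multiply $Q$ and $Q^c$ by independent factors of mean one. This uses the common-core hypothesis. The factor for $Q$ is $\sum_{i\in B_{t-1}}\pi_{t-1}^iR_t(\zeta_{t-1}^i,\xi_t^i)$.

Resampling preserves the conditional means of $Q$ and $Q^c$. By concavity, it cannot increase the mean of $\sqrt{QQ^c}$. Lemma 5 therefore gives
$$\mathbb E[\sqrt{O_t}\mid\mathcal B_{t-1}^*]=\frac{\mathbb E_0[\sqrt{Q_tQ_t^c}\mid\mathcal F_{t-1}]}{Q_{t-1}}\le(1-\beta_t)\sqrt{O_{t-1}},$$
where
$$\beta_t=\frac1{14}\sum_{i\in B_{t-1}}(\pi_{t-1}^i)^2\kappa_t(\zeta_{t-1}^i)\ge\frac1{14}\mathbb E[\alpha_{t-1}\kappa_t\mid\mathcal B_{t-1}^*].$$
The last inequality uses (3) and $\alpha_{t-1}\le\pi_{t-1}^{J_{t-1}}$.

Put $\eta=\varepsilon^2/n$ and $\Phi_t=\log(1+\sqrt{O_t/\eta})$. Concavity yields
$$\mathbb E[\Phi_t\mid\mathcal B_{t-1}^*]\le\Phi_{t-1}-\tfrac12\beta_t1\{O_{t-1}\ge\eta\}.$$
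Since $\mathbb EO_s\le n$, we have $\mathbb E\Phi_s\le\log(1+n/\varepsilon)$. Hence
$$\mathbb E\sum_{t=s+1}^H\alpha_{t-1}\kappa_t1\{O_{t-1}\ge\eta\}\le28\log(1+n/\varepsilon).\tag{4}$$

The probability that $O$ falls below $\eta$ and yet $O_H\ge\varepsilon/n$ is at most $\varepsilon$. Now $O_H=(1-m_H)/m_H$, and on $E(s,H)$ we have $(1-m_t)/m_t\ge1/n$ for some $t\ge H$. By Lemma 3, the probability that this occurs with $O_H<\varepsilon/n$ is at most $\varepsilon$.

Thus, outside an event of probability $2\varepsilon$, $E(s,H)$ forces every indicator in (4) to equal one. Markov's inequality completes the proof. ∎

Put $\mathcal L=\log(nL)$ and $q=\lceil\log_2L\rceil+1$. Choose
$$\varepsilon=c\mathcal L^{-3},\qquad K=\lceil225\,n\varepsilon^{-11}\log(1+n/\varepsilon)\rceil\le Cn\mathcal L^{34},$$
with $c$ sufficiently small. Let $T$ be the first time at which $X$ and $X'$ differ.

**Lemma 7.** *With probability at least $1-L^{-2}$, at most $3q^2K$ finite block ends are at least $T$.*

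*Proof.* Condition on $\mathcal G_{\tau_k}$ and fix $H$. Apply Lemma 4 to each of the next $K$ blocks, with this horizon. By Markov's inequality, the exceptional event of that lemma occurs in half or more of them with probability at most $C\varepsilon\log(n/\varepsilon)$.

Otherwise, if $\tau_{k+K}\le H$, the sum in Lemma 6 is at least $K\varepsilon^{10}/(8n)$. This exceeds the threshold there, so
$$\mathbb P\big(\tau_{k+K}\le H,\ E(\tau_k,H)\mid\mathcal G_{\tau_k}\big)\le C\varepsilon\log(n/\varepsilon).\tag{5}$$

The horizon in (5) must be chosen in advance, whereas block lengths are random. We use dyadic windows, a device also found in Drucker (2013). Put $s_i=\tau_{k+iK}$ for $0\le i\le q$, and suppose $s_q<\infty$. For some $i<q$,
$$s_i+2(s_{i+1}-s_i)\le s_q.$$
Otherwise $s_q-s_i$ more than halves at each step, giving $1\le s_q-s_{q-1}<2^{1-q}L\le1$. For this $i$, some $H=s_i+2^j$ with $0\le j<q$ lies in $[s_{i+1},s_q]$.

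If a particle at time $s_q$ does not descend from $J_{s_0}$, then $E(s_i,H)$ occurs. Summing (5) over the $q^2$ pairs $(i,j)$ gives
$$\mathbb P(s_q<\infty,\ \text{some particle at $s_q$ does not descend from }J_{s_0}\mid\mathcal G_{s_0})\le Cq^2\varepsilon\log(n/\varepsilon)\le\tfrac12.$$

This event is determined at time $s_q$, so we can iterate the bound $3q$ times and then sum over $k<L$. With probability at least $1-L^{-2}$, whenever $\tau_{k+3q^2K}<\infty$, all particles at that time descend from $J_{\tau_k}$. In that case $T>\tau_k$. ∎

### B.4 Movement inside a block

Call a path $x$ *$\lambda$-light on $(s,t]$* if $\Lambda_{s,t}(x)\le\lambda h_{s,t}(x_s)$.

**Lemma 8.** *For fixed $s<t$ and $z>0$,*
$$\mathbb P\Big(s\text{ is a reset},\ X\text{ and }X'\text{ are $\lambda$-light on }(s,t],\ \sum_{u=s+1}^t\Delta_u>4z\Big)\le2\sqrt{n\lambda e^{-z}}.$$

*Proof.* Condition on $\mathcal F_s$, with $s$ a reset. Let $\mu$ be the law of $X_{s:t}$, and let $\pi$ be its posterior given $Y_{s+1:t}$ as well. Let $A$ be the set of light segments, and write $\phi=(\phi_u)_{s<u\le t}$.

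Each particle at time $s$ has weight $1/n$, so $\mu(\Lambda_{s,t})\ge h_{s,t}(x_s)/n$ on the support of $\mu$. Hence $d\pi/d\mu\le n\lambda$ on $A$. By (1),
$$\mathbb E\iint_{A\times A}e^{\|\phi(x)-\phi(x')\|^2}d\pi\,d\pi\le n\lambda\iint e^{\|\phi(x)-\phi(x')\|^2}\int\sqrt{\Lambda_{s,t}(x)\Lambda_{s,t}(x')}\,dy\,d\mu\,d\mu\le n\lambda.$$

When $\pi(A)>0$, let $\bar\phi$ be the mean of $\phi$ under $\pi(\cdot\mid A)$. Put $A'=\{x\in A:\|\phi(x)-\bar\phi\|^2>z\}$. By Jensen's inequality, the double integral on the left is at least $\pi(A')^2e^z$. Thus
$$\mathbb P(X_{s:t}\in A')=\mathbb E\pi(A')\le\sqrt{n\lambda e^{-z}}.$$

The set $A'$ is $\mathcal F_L^-$-measurable, so Lemma 1 gives the same bound for $X'$. Two segments in $A\setminus A'$ have squared distance at most $4z$. ∎

### B.5 Proof of Theorem 2

Define block ends for $X'$ in the same way as for $X$, and put $\lambda=\varepsilon^{-2}L^5$. Outside an event of probability $CL^{-2}$, all of the following hold.

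1. The two paths have at most $6q^2K$ block ends in $[T,L]$ between them. This follows from Lemma 7 and symmetry.
2. On every interval $(s,t]$ with no reset strictly between its endpoints, $\sum\Delta_u\le C\mathcal L$. This follows from Lemma 2 and a union bound.
3. On every interval $(s,t]$ with $s$ a reset and both paths $\lambda$-light, $\sum\Delta_u\le C\mathcal L$. This follows from Lemma 8 with $z=\log(n\lambda L^8)$.
4. For both paths $x$ and all $r\le s<t$,
$$\Lambda_{r,s}(x)h_{s,t}(x_s)/h_{r,t}(x_r)\ge L^{-5}.$$
The reciprocal of this ratio has mean at most one, and there are at most $L^3$ triples.

Suppose $T\le L$. The resets divide $(0,L]$ into intervals. Mark those that contain $T$ or $L$, and those that end at a block end of either path in $[T,L]$. There are at most $6q^2K+2$ marked intervals, and each contributes at most $C\mathcal L$ by item 2.

The unmarked intervals after $T$ form at most the same number of maximal runs $(s,t]$, with $s$ and $t$ resets. Consider one run and either path $x$. Let $r\le s$ be the last block end of $x$ at or before $s$, possibly $0$. No block ends in $(r,t]$, so $\Lambda_{r,t}(x)\le\varepsilon^{-2}h_{r,t}(x_r)$. By item 4, $x$ is $\lambda$-light on $(s,t]$. By item 3, the run contributes at most $C\mathcal L$.

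Consequently,
$$\sum_t\Delta_t\le Cq^2K\mathcal L\le Cn\mathcal L^{37}$$
outside the exceptional event. Lemma 2 gives $\mathbb E\Delta_t^2\le C\mathcal L^2$. By Cauchy–Schwarz, the exceptional event adds at most $C\mathcal L$ to $D$. ∎

## Appendix C: Justification for the examples

### C.1 Proof of Proposition 1

Use the description in Lemma 1. The counts and weights at each time are independent of earlier times and of the parents just selected. Two lineages that are distinct at one time choose their parents independently from the previous weights. Therefore
$$\mathbb E\Delta_t=\mathbb E\Delta_L\,\Big(1-\mathbb E\sum_i(w^i)^2\Big)^{L-t}.$$

Let $F_i$ be the number of events that particle $i$ adds to the core. The $F_i$ are i.i.d. $\mathrm{Pois}(1)$, and the likelihood of particle $i$ is within a factor $3^{F_i}$ of that of the core. By Jensen's inequality,
$$\sum_i(w^i)^2\le\frac{\sum_i9^{F_i}}{(\sum_i3^{-F_i})^2}\le n^{-3}\Big(\sum_i9^{F_i}\Big)^2.$$
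The right side has mean at most $C/n$.

Fix $i\ne k$. With probability at least $e^{-3}$, we have $F_i=0$ and $F_k=1$, and the added event belongs to a reaction with an empty core. The two particles are then at squared distance $1-\sqrt3/2$. Also $w^iw^k\ge\frac13(\sum_l3^{F_l})^{-2}$, whose conditional mean is at least $c/n^2$.

Summing over pairs gives $\mathbb E\Delta_L\ge c$. With $n=L\ge C$, every $\mathbb E\Delta_t$ is bounded below by a positive constant. ∎

### C.2 Proof of Theorem 3

**(a)** Given the data and the rest of the path, the probabilities of any two states at one time and region differ by a factor of at most $\gamma^{-3}$. There are at most $1/\gamma$ states, so each has posterior probability at least $\gamma^4$. Hence $\mathcal V(y)\ge cdL$ for all $y$.

Since $D\le L\log n$, Corollary 1 gives cost at least $cdn/\log n\ge cd$. If $n>L^2$, this is already at least $cdL$. If $n\le L^2$, use Corollary 1 with the bounds on $D$ in Theorems 1 and 2.

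**(b)** Let the core be a uniform region $j$ together with the paths of all other regions. The sampler then runs particle Gibbs on region $j$.

Under the bounds in Assumption 1, bootstrap particle Gibbs on one region with $L+1$ particles dominates $c$ times the posterior, uniformly in $L$, the data and the current path (Lindsten et al., 2015, Section 4). Its spectral gap is therefore at least $c$. The regions are independent under the posterior, so the Efron–Stein inequality gives
$$\frac1d\sum_j\mathbb E\operatorname{Var}(f(X)\mid X^{-j})\ge\frac1d\operatorname{Var}f(X).\tag{6}$$
The full sampler has gap at least $c/d$. Every IACT is at most twice the reciprocal of the gap, so the cost is at most $CdL$.

**(c)** Fix the data and a function $f$. Let $\mathcal S$ be generated by the core, the slot states and the parent draws shared by the islands. The weights depend only on $\mathcal S$, and the coins do not affect any later state. The coins therefore remain independent and fair given $\mathcal S$.

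By Lemma 1, $X$ and $X'$ lie in different islands with probability $1/2$, independently of the particle system. In that case they are independent given $\mathcal S$. Thus
$$\tfrac12\mathbb E(f(X)-f(X'))^2\ge\tfrac12\mathbb E\operatorname{Var}(f(X)\mid\mathcal S).\tag{7}$$

Let $\mathcal P\subset\mathcal S$ be generated by $j$, $b$, $X^{-j}$ and the values of $X^j$ at the pins. Given $\mathcal P$, the pieces of $X^j$ between pins are independent. After each pin all particles share one state, and the reference slot is drawn afresh. The part of $\mathcal S$ in each block is therefore generated from that block's piece alone, independently across blocks.

It follows that, given $\mathcal P$, the operator $f\mapsto\mathbb E[\mathbb E(f\mid\mathcal S)\mid X]$ is a tensor product of reversible, positive semidefinite kernels, one for each block.

Every entry of each kernel is at least $\theta=(\gamma^2/2)^\ell$. To reach a prescribed piece, it suffices that:

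- the other slot follows that piece and meets the reference at the closing pin, if there is one, which has probability at least $\gamma$ per step;
- its lineage survives each intermediate resampling and is selected at the end, which has probability at least $\gamma/2$ each time.

A block has at most $\ell$ steps, which gives the bound $\theta$. Each kernel thus has its non-trivial spectrum in $[0,1-\theta]$, and so does their tensor product. Hence
$$\mathbb E\operatorname{Var}(f(X)\mid\mathcal S)\ge\theta\,\mathbb E\operatorname{Var}(f(X)\mid\mathcal P).\tag{8}$$

Now fix $j$ and $X^{-j}$. Consider the kernel that chooses $b$ and redraws $X^j$ from its posterior given the pins. Start it from two paths that differ only at time $t$. If $t$ is not a pin, the updates can be made identical.

Otherwise, which has probability at most $1/\ell$, generate the two adjacent pieces outwards from $t$. In either direction the conditional law is Markov. Its transition probabilities from any two states differ by a factor of at most $\gamma^{-2}$. The two copies can therefore meet at each step with probability at least $\gamma^2$, and agree thereafter. The expected number of disagreements is at most $1+2(1-\gamma^2)/\gamma^2\le2/\gamma^2$.

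The expected Hamming distance thus contracts by a factor $2/(\ell\gamma^2)\le1/2$. Contraction for neighbouring paths extends to all pairs, and the contraction factor bounds the modulus of every non-trivial eigenvalue (Levin and Peres, 2017, Theorems 14.6 and 13.1). This kernel has gap at least $1/2$.

Together with (6), this gives $\mathbb E\operatorname{Var}(f(X)\mid\mathcal P)\ge\operatorname{Var}f(X)/(2d)$. By (7) and (8), the paired sampler has gap at least $\theta/(4d)$. Since $n=4$, its cost is at most $32d/\theta$. ∎
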